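\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\chom}{c_{\mathrm{h}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\sign}{sign}

\title{Near-optimal distortion of sorting based embeddings\\ with paired windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

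\begin{abstract}
Let a finite group $G$ act orthogonally on a finite-dimensional real inner product space $V$. We study the invariant maps obtained by sorting coorbits two at a time and applying a linear map. We show that their infimal distortion equals that of all continuous piecewise linear invariant maps, and that it is at most $(c_2^2 + 7/12)^{1/2}$, where $c_2$ is the infimal distortion of arbitrary embeddings of $V/G$ into Hilbert space. The number of windows and the embedding dimension are finite, but we do not estimate them.

If $G$ fixes no non-zero vector, these maps also approximate every positively homogeneous invariant Lipschitz map into $\bbR^D$ without increasing its Lipschitz constant. This approximation property fails, already for cyclic shifts of length four, when coorbits are sorted one at a time.
\end{abstract}

\section{Introduction}

Let $V$ be a real inner product space of dimension $d$ and let $G \leq O(V)$ be a group of finite order $M$. Data that are only defined up to the action of $G$ live in the orbit space $V/G$, whose metric is $\dist_G(v,w) := \min_{g \in G} |v - gw|$. In order to process such data with Euclidean algorithms, one looks for maps $f$ from $V$ to a Hilbert space with three properties:
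\begin{enumerate}
\item \emph{Invariance.} $f(gv) = f(v)$ for $g \in G$ and $v \in V$.
\item \emph{Stability.} For some $0 < a \leq b$,
\[
a \dist_G(v,w) \leq |f(v) - f(w)| \leq b \dist_G(v,w), \qquad v,w \in V.
\]
\item \emph{Small distortion.} The least possible ratio $b/a$, called the \emph{distortion} of $f$, is small.
\end{enumerate}
The benchmark for the third property is the \emph{Euclidean distortion} $c_2(V/G)$, the infimum of the distortions of all invariant maps into Hilbert spaces. Its value is known for only a few groups, and the optimal maps have been found case by case \cite{BDMQV,CIM}. The purpose of this paper is to show that one simple architecture comes within $0.3$ of this benchmark for every finite group.

\subsection{Sorting-based embeddings}

The \emph{coorbit} of $v \in V$ with respect to a window $\phi \in V$ is the vector $\kappa_\phi v := (\ip{v}{g\phi})_{g \in G} \in \bbR^M$. Building on \cite{BHS,BT,CIMP,DG}, Balan, Tsoukanis and Wellershoff \cite{BTW} studied the \emph{sorting based embeddings}
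\begin{equation}\label{eq:single}
\gamma(v) = \alpha \begin{pmatrix} \sort(\kappa_{\phi_1} v) & \dots & \sort(\kappa_{\phi_N} v) \end{pmatrix},
\end{equation}
where $\sort$ is the decreasing rearrangement and $\alpha : \bbR^{M \times N} \to \bbR^D$ is linear. They proved that $\gamma$ is stable as soon as it separates orbits. The same is now known for all continuous, piecewise linear, homogeneous invariant maps \cite{SDDA,Ts}. (Throughout, \emph{homogeneous} means that $f(rv) = rf(v)$ for $r \geq 0$.) These theorems do not bound the distortion, and the size of the lower Lipschitz constant is left as a question in \cite{BTW}.

Most quantitative results concern the case in which $\alpha$ only selects entries. The largest entry of a coorbit is the \emph{max filter} \cite{CIMP},
\[
m_\phi(v) := \max_{g \in G} \ip{gv}{\phi}.
\]
Large random banks of max filters have distortion polynomial in $M$ \cite{MQ}. They can be far from optimal: for $S_d$ acting on $\bbR^d$, the distortion of Gaussian banks tends to a limit of order $d^{3/2}$, whereas $c_2 = 1$ \cite{Ts}. For sorted projections of point clouds, polynomial upper and lower bounds are proven in \cite{DWTLB}.

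The work closest to ours is due to Cahill, Iverson, Mixon and Willey \cite{CIMW}, who discovered that a well chosen linear map can close such gaps. They showed that linear images of max filter banks approach $c_2(V/G)$ in three cases: planar rotation groups, the group $\{\pm I\}$ and reflection groups. Each case has its own proof. They ask whether the result extends to all closed subgroups of $O(V)$, whether optimal embeddings can be chosen homogeneous, and whether there is a unified argument \cite[Problem~6]{CIMW}.

We make one change to \eqref{eq:single}. A \emph{paired embedding} is a map
\begin{equation}\label{eq:paired}
\gamma(v) = \alpha \begin{pmatrix} \sort(\kappa_{\phi_1} v, \kappa_{\psi_1} v) & \dots & \sort(\kappa_{\phi_N} v, \kappa_{\psi_N} v) \end{pmatrix},
\end{equation}
where each column is the decreasing rearrangement of the $2M$ entries of two coorbits and $\alpha : \bbR^{2M \times N} \to \bbR^D$ is linear. Thus, the columns in \eqref{eq:single} are merged in pairs before $\alpha$ is applied. Equivalently, \eqref{eq:paired} is the embedding \eqref{eq:single} for the action of $G \times S_2$ on $V \oplus V$, evaluated at the zero-padded vector $(v,0)$.

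\subsection{Results}

Let $\chom(V/G)$ be the infimal distortion of homogeneous invariant maps into Hilbert spaces, and set
\[
c_*(V/G) := \max_{v \in V} \chom(V/G_v),
\]
where $G_v$ is the stabiliser of $v$. Note that $G = G_0$ is one of the stabilisers. We call a map \emph{piecewise linear} if $V$ is covered by finitely many closed polyhedra on each of which the map is affine. This includes all ReLU networks, of any depth.

\begin{theorem}[Main result]\label{thm:main}
Let $G \leq O(V)$ be finite. The infimal distortion of paired embeddings, taken over all $N$, $D$, windows and linear maps $\alpha$, equals $c_*(V/G)$. No piecewise linear invariant map has distortion less than $c_*(V/G)$. Moreover,
\begin{equation}\label{eq:sandwich}
c_2(V/G) \leq c_*(V/G) \leq \sqrt{c_2(V/G)^2 + \tfrac{7}{12}}.
\end{equation}
In particular, some paired embedding has distortion less than $c_2(V/G) + 0.3/c_2(V/G)$.
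\end{theorem}

It is shown in \cite{BTW} that an invariant Lipschitz map into a Hilbert space factors through any orbit separating embedding \eqref{eq:single}. The outer factor is non-linear, and the resulting Lipschitz bound is larger by the distortion of the embedding. For homogeneous maps, and up to an arbitrarily small error, pairing removes both drawbacks. We call a homogeneous map \emph{smooth} if it is $C^\infty$ away from the origin, and write $\Lip$ for the Lipschitz constant.

\begin{theorem}\label{thm:approx}
Let $G \leq O(V)$ be finite and fix no non-zero vector. Let $f : V \to \bbR^D$ be homogeneous, invariant and Lipschitz, and let $\epsilon > 0$.
\begin{enumerate}
\item There is a paired embedding $\gamma : V \to \bbR^D$ with $\Lip(\gamma) \leq \Lip(f)$ and $|\gamma(v) - f(v)| \leq \epsilon |v|$ for all $v \in V$.
\item If $f$ is smooth, there is a paired embedding $\gamma : V \to \bbR^D$ with $\Lip(\gamma - f) \leq \epsilon$.
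\end{enumerate}
\end{theorem}

Here, pairing cannot be dispensed with. Let $C_4$ act on $\bbR \oplus \bbC$ through the generator $(x,z) \mapsto (-x,iz)$. This is the cyclic shift of mean zero vectors in $\bbR^4$, written in Fourier coordinates.

\begin{theorem}\label{thm:single}
For this action, the smooth homogeneous invariant function
\[
f(x,z) := \frac{x \operatorname{Re}(z^6)}{(x^2 + |z|^2)^3}
\]
is not the pointwise limit of any sequence of maps of the form \eqref{eq:single} with bounded Lipschitz constants.
\end{theorem}

\begin{remark}
Our proofs give no useful bound on $N$, nor on $D$ in Theorem~\ref{thm:main}. We do not decide whether $c_* = c_2$ always holds. Theorem~\ref{thm:single} concerns approximation only: we do not decide whether the unpaired embeddings \eqref{eq:single} always approach the distortion $c_*$.
\end{remark}

The difficulty in Theorem~\ref{thm:main} lies at the points with non-trivial stabiliser. An invariant map that is differentiable at such a point cannot be stable \cite{CIM}, so that Theorem~\ref{thm:approx} does not suffice in general. We proceed in three steps. First, comparing the max filters of two nearby windows evaluates a shallow network at the point of the orbit that is best aligned with the windows. Second, we assemble near-optimal embeddings for all the stabilisers into a single map, which is only approximately invariant but whose singularities are simple enough for shallow networks. Third, averaging over windows makes this map exactly invariant at almost no cost in distortion.

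The strategy of approximating in the Lipschitz norm, by way of integrals over windows, is taken from \cite{CIMW}. Our averaging operator is a weighted frame in the sense of Dym, Lawrence and Siegel \cite{DLS} (cf.~also \cite{Puny}). Embeddings of orbit spaces were glued together from local models, without sharp constants, in \cite{EB} and \cite[Appendix~B]{BDMQV}.

\subsection{Examples}

\begin{example}[Permutation invariant representations]
Our constructions only use the first row of the matrix in \eqref{eq:paired}, that is, the functions $\max\{m_\phi,m_\psi\}$. For $S_m$ permuting the rows of matrices in $\bbR^{m \times n}$, each of them is evaluated by solving two linear assignment problems, without enumerating the group. Theorem~\ref{thm:main} says that linear combinations of these features embed $m$-point clouds, under the $2$-Wasserstein distance, with the best possible distortion up to an additive $0.3$. The windows are general matrices, in contrast to the rank one windows underlying \cite{BHS,DG,DWTLB}.
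\end{example}

\begin{example}[Sign retrieval]
For $G = \{\pm I\}$ and $d \geq 2$, the homogeneous map $v \mapsto v \otimes v/|v|$ attains $c_2 = \sqrt 2$ \cite{CIM}. Hence $c_* = \sqrt2$. Since $2\max\{|x|,|y|\} = |x+y| + |x-y|$, pairing adds nothing in this case, and we recover the distortion bound of \cite[Theorem~3(b)]{CIMW}.
\end{example}

\begin{example}[Transfer of known bounds]
Every upper bound on $c_2$ now applies to paired embeddings. Eriksson-Bique \cite{EB} bounded $c_2(V/G)$ in terms of $d$ alone, so paired embeddings achieve a distortion that does not depend on the order of the group. For the rotation subgroup of any finite reflection group, one has $c_2 \leq 2$ \cite[Theorem~22]{BDMQV}, so paired embeddings achieve distortion less than $2.15$.
\end{example}

\section{Single windows do not approximate all homogeneous maps}

We prove Theorem~\ref{thm:single} by exhibiting a linear functional that annihilates all sorted coorbits.

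\begin{proof}[Proof of Theorem~\ref{thm:single}]
The continuous function $I(s) := \int_0^{\pi/4} (\sin \vartheta)^s \sin(6\vartheta) \dd\vartheta$ satisfies $I(0) = 1/6$ and $I(1) = -1/(35\sqrt2)$. Fix $s \in (0,1)$ with $I(s) = 0$. For Lipschitz functions $u$ on $\bbR \oplus \bbC$, define
\[
\Lambda(u) := \int_0^\infty x^{s-2} \int_0^{2\pi} \bigl( u(x,e^{i\theta}) - u(-x,e^{i\theta}) \bigr) \cos(6\theta) \dd\theta \dd x.
\]
The inner integral is bounded by $4\pi \Lip(u) \min\{x,1\}$; for $x \geq 1$, subtract the constants $u(\pm x,0)$. By dominated convergence, $\Lambda$ is continuous along pointwise convergent sequences with bounded Lipschitz constants. For $u = f$, the inner integral equals $2\pi x/(x^2+1)^3$, so that $\Lambda(f) > 0$. It remains to show that $\Lambda(u) = 0$ when $u$ is an entry of a sorted coorbit.

Let the window be $(a,w)$. Write $z \overline w = p + iq$, $X := ax$, $Y := (p+q)/2$ and $Z := (p-q)/2$. The coorbit consists of $ax \pm p$ and $-ax \pm q$, which are the four sums $\pm X \pm Y \pm Z$ with an even number of minus signs. Let $A_1 \geq A_2 \geq A_3$ be the moduli of $X,Y,Z$ in decreasing order and let $\sigma := \sign(XYZ)$. The sorted coorbit is
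\[
(A_1 + A_2 + \sigma A_3,\ A_1 - A_2 - \sigma A_3,\ -A_1 + A_2 - \sigma A_3,\ -A_1 - A_2 + \sigma A_3).
\]
Hence, $u(x,z) - u(-x,z) = \pm 2\sigma A_3$, with a sign that only depends on the position of the entry. This vanishes if $a = 0$ or $w = 0$. Otherwise, let $x > 0$, $z = e^{i\theta}$, $\vartheta := \theta - \arg w - \pi/4$ and $b := |w|/\sqrt2$. Then $Y = b\cos\vartheta$, $Z = -b \sin\vartheta$ and
\[
\sigma A_3 = -\sign(a \sin 2\vartheta) \min\{|a|x, b\mu(\vartheta)\}, \qquad \mu(\vartheta) := \min\{|\cos\vartheta|,|\sin\vartheta|\}.
\]
We integrate in $x$ first, using $\int_0^\infty \min\{|a|x,c\} x^{s-2} \dd x = |a|^{1-s}c^s/(s(1-s))$. It follows that $\Lambda(u)$ is a linear combination of the integrals of $\sign(\sin 2\vartheta)\mu(\vartheta)^s$ against $\cos(6\vartheta)$ and $\sin(6\vartheta)$ over $[-\pi,\pi]$. The first integrand is odd. The second is even and $\pi/2$-periodic, so its integral is $8I(s) = 0$.
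\end{proof}

\section{Preliminaries for the proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

Let $B$ be the closed unit ball of $V$. A \emph{weight} is a continuous real function with compact support in the interior of $B$. We fix a smooth radial weight $\varrho \geq 0$ of integral one. We also fix a smooth function $\eta : \bbR \to [0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$, and set $\eta(\infty) := 0$. Unless stated otherwise, $C$ denotes constants that only depend on $G \leq O(V)$, $\varrho$ and $\eta$.

For a subgroup $H \leq G$, let $V^H$ be its fixed space and $V_H := (V^H)^\perp$. The orthogonal projections onto these spaces are $P_H = |H|^{-1} \sum_{h \in H} h$ and $Q_H = I - P_H$. Thus,
\begin{equation}\label{eq:Q}
\tfrac12 \max_{h \in H} |hv - v| \leq |Q_H v| \leq \max_{h \in H} |hv - v|.
\end{equation}

A homogeneous Lipschitz map $f$ into a Hilbert space can be mollified by
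\begin{equation}\label{eq:mollify}
f_s(v) := \int f(v + s|v|z) \varrho(z) \dd z, \qquad s \in (0,1).
\end{equation}
The map $f_s$ is homogeneous and smooth, and is invariant if $f$ is. It satisfies $\Lip(f_s) \leq (1+s)\Lip(f)$ and $|f_s(v) - f(v)| \leq s \Lip(f)|v|$. We use the same construction on subspaces of $V$.

\subsection{Two spaces of Lipschitz functions}

The homogeneous Lipschitz functions on $V$ form a Banach space with norm $\Lip$. We consider the closed subspaces
\[
\calS := \overline{\operatorname{span}}\,\{ \max\{m_\phi,m_\psi\} : \phi,\psi \in V \}, \qquad \calN := \overline{\operatorname{span}}\,\{ |\ip{\cdot}{\psi}| : \psi \in V \}.
\]
A map into $\bbR^D$ is said to lie in one of them if its coordinates do. Every map in $\calS$ is a limit of paired embeddings in the Lipschitz norm. Note that $\calS$ contains $m_\phi$ and $|m_\phi - m_\psi| = 2\max\{m_\phi,m_\psi\} - m_\phi - m_\psi$.

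The first lemma allows us to integrate over parameters (cf.~\cite[Theorem~13]{CIMW} for max filters).

\begin{lemma}\label{lem:integral}
Let $\nu$ be a finite signed Borel measure on a compact semialgebraic set $\Theta$. Let $(f_\theta)_{\theta \in \Theta}$ be homogeneous functions with bounded Lipschitz constants such that $(v,\theta) \mapsto f_\theta(v)$ is semialgebraic. Then, $\int f_\theta \dd\nu(\theta)$ lies in the closed span of the $f_\theta$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is a probability measure. The functions $\theta \mapsto (f_\theta(v) - f_\theta(w))/|v-w|$, indexed by $v \neq w$, are uniformly bounded and depend continuously on $(v,w)$. Their subgraphs form a semialgebraic family, which has finite Vapnik--Chervonenkis dimension \cite[Chapter~5]{vdD}. For such a class, the empirical means over independent samples $\theta_1,\theta_2,\dots$ from $\nu$ converge uniformly to the expectations, almost surely \cite[Theorems~2.4.3 and~2.6.7]{vdVW}. This says that $n^{-1}\sum_{j \leq n} f_{\theta_j} \to \int f_\theta \dd\nu$ in the Lipschitz norm.
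\end{proof}

\begin{lemma}\label{lem:cosine}
Let $Q$ be an orthogonal projection on $V$ and let $f$ be an even, smooth, homogeneous function on its range. Then, $f \circ Q \in \calN$.
\end{lemma}

\begin{proof}
Every smooth even function on a unit sphere is the cosine transform of a finite signed measure $\nu$ on that sphere \cite[Section~3.5]{Sch}. (This is trivial if $Q$ has rank one.) Hence, $f(Qv) = \int |\ip{v}{\psi}| \dd\nu(\psi)$, and Lemma~\ref{lem:integral} applies.
\end{proof}

\subsection{Averaging over windows}

Fix $v \in V$. For almost every $\phi$, exactly one point $\pi_\phi v$ of the orbit $Gv$ maximises $\ip{\cdot}{\phi}$. For a weight $\omega$ and a Lipschitz map $f$, we define the invariant map
\[
T_\omega f(v) := \int \omega(\phi) f(\pi_\phi v) \dd\phi.
\]
Whenever we compare two vectors $v$ and $w$, we choose $g_\phi \in G$, depending only on the point $\pi_\phi v$, such that $\pi_\phi v = g_\phi v$.

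\begin{lemma}\label{lem:wedge}
Let $v,w \in V$. For almost every $\phi \in B$,
\begin{equation}\label{eq:slab}
0 \leq \ip{\pi_\phi w - g_\phi w}{\phi} \leq 2|v-w|.
\end{equation}
Moreover,
\begin{equation}\label{eq:wedge}
\int_B |\pi_\phi w - g_\phi w| \dd\phi \leq C|v-w|.
\end{equation}
Consequently, every continuous family $(f_\phi)_{\phi \in B}$ of homogeneous Lipschitz maps satisfies
\begin{equation}\label{eq:bounded}
\Lip\Bigl( v \mapsto \int_B f_\phi(\pi_\phi v) \dd\phi \Bigr) \leq C \max_{\phi \in B} \Lip(f_\phi).
\end{equation}
\end{lemma}

\begin{proof}
Both $m_\phi(w)$ and $\ip{g_\phi w}{\phi}$ differ from $m_\phi(v)$ by at most $|v-w|$, which gives \eqref{eq:slab}. For distinct $y,z \in Gw$, the $\phi \in B$ with $(g_\phi w,\pi_\phi w) = (y,z)$ therefore lie in a slab and have volume at most $C|v-w|/|z-y|$. Summing over $y,z$ proves \eqref{eq:wedge}. Finally, \eqref{eq:bounded} follows from $|\pi_\phi v - \pi_\phi w| \leq |v-w| + |g_\phi w - \pi_\phi w|$.
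\end{proof}

Next, we note that three points of an orbit are never close to being passed in a straight line.

\begin{lemma}\label{lem:angle}
Let $x,y,z$ be distinct points of one orbit, and let $e := (y-x)/|y-x|$ and $e' := (z-y)/|z-y|$. Then, $|e - e'| \geq 1/(2M)$.
\end{lemma}

\begin{proof}
Write $x = gy$ and $z = hy$, and let $K$ be the group generated by $g$ and $h$. Each element of $K$ is a word of length at most $M$ in $g,h$, so \eqref{eq:Q} gives $|Q_K y| \leq M(|y-x| + |z-y|)$. Since $e,e' \in V_K$ and $|x| = |y| = |z|$, we also have
\[
\ip{e-e'}{Q_K y} = \ip{e-e'}{y} = \tfrac12 (|y-x| + |z-y|).
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next proposition is the only place where pairs of windows are needed.

\begin{proposition}\label{prop:pairs}
Let $\omega$ be a weight and let $\phi \mapsto f_\phi$ be a continuous map from $B$ to $\calN$. Then, $v \mapsto \int \omega(\phi) f_\phi(\pi_\phi v) \dd\phi$ lies in $\calS$.
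\end{proposition}

\begin{proof}
By \eqref{eq:bounded} and a partition of unity, it suffices to show that $T_\omega f \in \calS$ for $f = |\ip{\cdot}{\psi}|$ with $\psi \neq 0$. Shrinking $\psi$ only multiplies $f$ by a constant. As $\psi \to 0$, the functions $\omega_\psi := \int_0^1 \omega(\cdot - s\psi) \dd s$ are eventually weights and converge uniformly to $\omega$. By \eqref{eq:bounded} again, it suffices to show that $T_{\omega_\psi} f \in \calS$ when $|\psi| \leq 1$ and $\omega_\psi$ is a weight.

For given $v$ and $\phi$, the function $p(s) := m_{\phi + s\psi}(v)$ is the upper envelope of the lines $s \mapsto \ip{x}{\phi + s\psi}$, $x \in Gv$. It is convex, and $p'(s) = \ip{\pi_{\phi+s\psi}v}{\psi}$ for almost all $(\phi,s)$. With $u_\phi(v) := \min_{[0,1]} p$, we obtain
\begin{align*}
T_{\omega_\psi} f(v) &= \int \omega(\phi) \int_0^1 |p'(s)| \dd s \dd\phi \\
&= \int \omega(\phi) \bigl( m_\phi(v) + m_{\phi+\psi}(v) - 2u_\phi(v) \bigr) \dd\phi.
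\end{align*}
By Lemma~\ref{lem:integral}, it remains to prove that $\int \omega(\phi) u_\phi \dd\phi \in \calS$.

Let $n \geq 1$ and $\theta \in [0,1]$. Let $u_{\phi,\theta}(v)$ be the minimum of $p$ on the grid consisting of $0$, $1$ and the points $(\theta + j)/n$, $0 \leq j < n$. By convexity, $m_\phi + m_{\phi+\psi} - 2u_{\phi,\theta}$ is the sum of $|m_{\phi+s\psi} - m_{\phi+s'\psi}|$ over consecutive grid points $s,s'$. Hence $u_{\phi,\theta} \in \calS$, and Lemma~\ref{lem:integral} gives $\iint \omega(\phi) u_{\phi,\theta} \dd\theta \dd\phi \in \calS$. Set
\[
r_\phi := \int_0^1 u_{\phi,\theta} \dd\theta - u_\phi, \qquad E_n := \int \omega(\phi) r_\phi \dd\phi.
\]
We have $\Lip(r_\phi) \leq 4$, and we finish the proof by showing that $\Lip(E_n) \leq C \|\omega\|_\infty / n$.

Fix $v$ with trivial stabiliser such that $\ip{x}{\psi} \neq 0$ for all $x \in Gv$. Almost every $v$ has these properties. The lines of two points $x,y \in Gv$ with different slopes cross at $s_{xy} := -\ip{y-x}{\phi}/\ip{y-x}{\psi}$. Call $\phi \in B$ \emph{bad} if
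\begin{enumerate}
\item two of the $M$ lines coincide, or
\item some $s_{xy}$ is within $1/n$ of $0$ or $1$, or
\item $|s_{xy} - s_{yz}| \leq 1/n$ for some $x,y,z \in Gv$ with $\ip{x}{\psi} < \ip{y}{\psi} < \ip{z}{\psi}$.
\end{enumerate}
The first condition defines a null set. The linear functional $\phi \mapsto s_{xy}$ has norm at least one. In the third condition, $s_{xy} - s_{yz} = \ip{\lambda' e' - \lambda e}{\phi}$, where $e,e'$ are as in Lemma~\ref{lem:angle}, $\lambda := 1/\ip{e}{\psi} \geq 1$ and $\lambda' := 1/\ip{e'}{\psi} \geq 1$. Here,
\[
|\lambda' e' - \lambda e|^2 = (\lambda - \lambda')^2 + \lambda\lambda'|e-e'|^2 \geq (2M)^{-2}.
\]
So the bad set has volume at most $C/n$, uniformly in $v$.

Suppose that $\phi$ is not bad, and let $s_*$ be the unique minimiser of $p$ on $[0,1]$. If $s_*$ is an endpoint, then exactly one line is active there, and its slope is non-zero. This persists when $v$ is perturbed, so $r_\phi = 0$ near $v$.

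Otherwise, $s_* = s_{xy}$ for some $x = gv$ and $y = hv$ with $a := -\ip{gv}{\psi} > 0$ and $b := \ip{hv}{\psi} > 0$. As $\phi$ is not bad, the interval $[s_* - 1/n, s_* + 1/n]$ lies in $(0,1)$, and all other lines are strictly below $p$ on it. This also persists when $v$ is perturbed. The distance $\xi$ from $s_*$ to the grid point on its left is uniformly distributed in $[0,1/n]$ when $\theta$ is uniform. Near $v$, we therefore have
\[
r_\phi = n \int_0^{1/n} \min\{a\xi, b(1/n - \xi)\} \dd\xi = \frac{1}{2n} \cdot \frac{ab}{a+b}.
\]
As a function of $v$, the right-hand side has a gradient of norm at most $1/(2n)$.

Fatou's lemma now gives $\limsup_{w \to v} |E_n(w) - E_n(v)|/|w-v| \leq C\|\omega\|_\infty/n$. Since $E_n$ is Lipschitz and this holds for almost every $v$, the bound on $\Lip(E_n)$ follows.
\end{proof}

With enough weights, the operators $T_\omega$ almost preserve the geometry of an almost invariant map.

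\begin{lemma}\label{lem:invariant}
For every $\epsilon > 0$, there are weights $\omega_1,\dots,\omega_n$ and a constant $C_\epsilon$ with the following property. Let $f : V \to \bbR^D$ be homogeneous and Lipschitz, and suppose that $|f(gv) - f(v)| \leq \tau |gv - v|$ for all $g \in G$ and $v \in V$. Then, $Tf := (T_{\omega_i} f)_{i=1}^n$ satisfies
\[
\biggl| |Tf(v) - Tf(w)| - \Bigl( \frac1M \sum_{g \in G} |f(gv) - f(gw)|^2 \Bigr)^{1/2} \biggr| \leq (\epsilon \Lip(f) + C_\epsilon \tau) |v-w|
\]
for all $v,w \in V$.
\end{lemma}

\begin{proof}
Write $\varrho = \sum_i \varrho_i$ with non-zero weights $\varrho_i \geq 0$ whose supports have diameter at most $s$. Let $\omega_i := \varrho_i / (\int \varrho_i)^{1/2}$ and $Au := (\int \omega_i u)_i$ for $u : B \to \bbR^D$. By the Cauchy--Schwarz inequality, $|\int \omega_i u|^2 \leq \int \varrho_i |u|^2$, with equality if $u$ is constant on the support of $\varrho_i$.

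By continuity, we may assume that $v$ has trivial stabiliser. Let $u(\phi) := f(g_\phi v) - f(g_\phi w)$. Since $g_{h\phi} = hg_\phi$ and $\varrho$ is radial,
\[
\int \varrho |u|^2 = \frac1M \sum_{g \in G} |f(gv) - f(gw)|^2.
\]
The function $u$ is constant on the support of $\varrho_i$ unless that support lies within distance $s$ of one of the hyperplanes $(gv - hv)^\perp$, $g \neq h$. The exceptional $\varrho_i$ have total mass at most $Cs$. Hence,
\[
0 \leq \int \varrho|u|^2 - |Au|^2 \leq Cs \Lip(f)^2 |v-w|^2,
\]
and we choose $s$ such that $Cs \leq \epsilon^2$. Finally, $Tf(v) - Tf(w) - Au$ is the image under $A$ of $\phi \mapsto f(g_\phi w) - f(\pi_\phi w)$. This function is bounded by $\tau|g_\phi w - \pi_\phi w|$. By \eqref{eq:wedge}, its image has norm at most $C \tau |v-w| \sum_i \|\omega_i\|_\infty$.
\end{proof}

\subsection{Localising near fixed spaces}

Let $H \leq G$, let $t \in (0,1)$ and let $\ell$ be a homogeneous Lipschitz map from $V_H$ to a Euclidean space. We define a homogeneous map on $V$ by
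\begin{equation}\label{eq:L}
L_{H,t}\ell(v) := \ell(Q_H v) \prod_{g \in G \setminus H} \eta\Bigl( \frac{|Q_H v|}{t|gv - v|} \Bigr), \qquad v \notin V^H,
\end{equation}
and $L_{H,t}\ell := 0$ on $V^H$.

\begin{lemma}\label{lem:local}
The map $f := L_{H,t}\ell$ has the following properties.
\begin{enumerate}
\item $\Lip(f) \leq C \Lip(\ell)$, uniformly in $t$.
\item $|f(v)| \leq 2t \Lip(\ell) |gv - v|$ for all $g \in G \setminus H$.
\item If $\ell$ is $H$-invariant, then so is $f$, and $|f(gv) - f(v)| \leq 4t\Lip(\ell)|gv - v|$ for all $g \in G$.
\item If $\ell$ is even and smooth, then $f \in \calN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each factor of the product in \eqref{eq:L} is smooth off $V^H$. Where its argument $q$ lies in $[1,2]$, we have
\[
|\nabla q| \leq q \Bigl( \frac{1}{|Q_H v|} + \frac{2}{|gv-v|} \Bigr) \leq \frac{10}{|Q_H v|}.
\]
Since $|\ell(Q_H v)| \leq \Lip(\ell)|Q_H v|$, item~1 follows. Item~2 holds because $f(v) \neq 0$ forces $|Q_H v| \leq 2t|gv - v|$. Replacing $v$ by $hv$, with $h \in H$, permutes the factors, which proves the invariance in item~3. For $g \notin H$, the inequality in item~3 follows by applying item~2 to $(v,g)$ and to $(gv,g^{-1})$.

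For item~4, consider the subgroups $K$ with $H \leq K \leq G$. Let $f_K$ be given by \eqref{eq:L} with the product restricted to $K \setminus H$, and define $r_K$ recursively by
\[
f_K = \sum_{H \leq K' \leq K} r_{K'}.
\]
Both $f_K$ and $r_K$ are even, homogeneous, smooth off $V^H$ and depend on $v$ only through $Q_K v$. We claim that $r_K$ is in fact smooth off $V^K$. Given the claim, Lemma~\ref{lem:cosine} shows that $f = f_G = \sum_K r_K \in \calN$.

We prove the claim by induction on $|K|$. It suffices to consider $v \in V^H \setminus V^K$. Then, $K_0 := K \cap G_v$ contains $H$ and is a proper subgroup of $K$. The factors indexed by $K \setminus K_0$ equal one near $v$, so $f_K = f_{K_0}$ near $v$. Hence, $r_K = -\sum_{K'} r_{K'}$ near $v$, where $K'$ runs over the proper subgroups of $K$ that contain $H$ and are not contained in $K_0$. None of these groups fixes $v$, so all summands are smooth near $v$ by induction.
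\end{proof}

The space $\calN$ only contains even functions. After averaging over windows, this restriction disappears.

\begin{proposition}\label{prop:local}
Let $\ell$ be a smooth, homogeneous, $H$-invariant map from $V_H$ to a Euclidean space. Then, $T_\omega L_{H,t}\ell \in \calS$ for every weight $\omega$ and every $t \in (0,1)$.
\end{proposition}

\begin{proof}
The even part of $\ell$ is covered by Lemma~\ref{lem:local} and Proposition~\ref{prop:pairs}. So we assume that $\ell$ is odd and real-valued. In this proof, $C$ may also depend on $\ell$ and $\omega$.

\emph{Step 1.} Let $Z := \{x \in V_H : Hx \subseteq \{x,-x\}\}$. This is a finite union of mutually orthogonal subspaces, one for each homomorphism $H \to \{\pm1\}$. The gradient of $\ell$ is even and $H$-equivariant. At $x \in Z \setminus \{0\}$, it is therefore an $H$-fixed vector of $V_H$, and so it vanishes. By homogeneity, $\ell(x) = 0$ as well. If $\rho$ denotes the distance to $Z$, it follows that $|\ell| \leq C\rho^2$ and $|\nabla\ell| \leq C\rho$ on the unit sphere. For small $s > 0$, the function $\ell(x)\,\eta(\rho(x)/(s|x|))$ is thus smooth, odd and $H$-invariant, with Lipschitz constant at most $Cs$. We subtract it from $\ell$. By \eqref{eq:bounded} and item~1 of Lemma~\ref{lem:local}, we may then assume that the support of $\ell$ contains no unit vector of $Z$.

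\emph{Step 2.} Fix a smooth odd function $\zeta : \bbR \to [-1,1]$ that equals one on $[1,\infty)$. For $\tau \in (0,1)$, the functions
\[
\ell_\phi(x) := \zeta\Bigl( \frac{\ip{x}{\phi}}{\tau|x|} \Bigr) \ell(x), \qquad \phi \in B,
\]
are even and smooth, and depend continuously on $\phi$ in the Lipschitz norm. Let
\[
f := L_{H,t}\ell, \qquad e_\phi := f - L_{H,t}\ell_\phi, \qquad E(v) := \int \omega(\phi) e_\phi(\pi_\phi v) \dd\phi.
\]
By Lemma~\ref{lem:local} and Proposition~\ref{prop:pairs}, $T_\omega f - E \in \calS$. It thus suffices to show that $\Lip(E) \leq C\tau$. We record that, for $y \notin V^H$,
\begin{equation}\label{eq:e}
e_\phi(y) = \Bigl( 1 - \zeta\Bigl( \frac{\ip{Q_H y}{\phi}}{\tau|Q_H y|} \Bigr) \Bigr) f(y), \qquad \Lip(e_\phi) \leq \frac{C}{\tau}.
\end{equation}

\emph{Step 3.} Fix $v,w \in V$ and let $\delta := |v-w|$. Let $S$ be the set of $\phi \in B$ for which $e_\phi(\pi_\phi v)$ or $e_\phi(\pi_\phi w)$ is non-zero. Suppose that $e_\phi(y) \neq 0$, where $y = \pi_\phi v$ or $y = \pi_\phi w$, and let $x := Q_H y/|Q_H y|$. Then $\ell(x) \neq 0$, and the maximality of $y$ gives
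\[
\ip{hx}{\phi} \leq \ip{x}{\phi} < \tau, \qquad h \in H.
\]
Since $\sum_{h \in H} hx = 0$, we get $|\ip{hx}{\phi}| \leq M\tau$ for all $h \in H$. By Step~1 and compactness, $\min_{h \in H} |\ip{hx}{x}|$ is bounded away from one on the unit vectors in the support of $\ell$. Hence, the projection of $\phi$ onto a certain plane, which only depends on $y$, has norm at most $C\tau$.

There are at most $2M$ choices of $y$, so $S$ has volume at most $C\tau^2$. Moreover, for every unit vector $u$ and every $s > 0$, the part of $S$ in the slab $|\ip{u}{\phi}| \leq s$ has volume at most $C\tau s$. This is because each of the planes contains a unit vector orthogonal to $u$.

\emph{Step 4.} We have
\begin{multline*}
|E(v) - E(w)| \leq C \int_S |e_\phi(g_\phi v) - e_\phi(g_\phi w)| \dd\phi \\ + C \int_S |e_\phi(g_\phi w) - e_\phi(\pi_\phi w)| \dd\phi.
\end{multline*}
The first term is at most $C\tau^2 \cdot \delta/\tau$. We split the second according to the value $(y,z)$ of $(g_\phi w,\pi_\phi w)$.

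If $z \in Hy$, then $f(y) = f(z)$, $|Q_H y| = |Q_H z|$ and $Q_H(z-y) = z - y$. Since $|f(y)| \leq C|Q_H y|$, the integrand is at most $C\delta/\tau$ by \eqref{eq:e} and \eqref{eq:slab}. The contribution is again at most $C\tau\delta$.

If $z \notin Hy$, then the integrand is at most $2|f(y)| + 2|f(z)| \leq C|z-y|$ by item~2 of Lemma~\ref{lem:local}. By \eqref{eq:slab}, $\phi$ lies in a slab with $s = 2\delta/|z-y|$. By Step~3, the contribution is at most $C\tau\delta$ in this case, too.
\end{proof}

The case $H = G$ yields the approximation theorem.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We have $V_G = V$ and $L_{G,t}f = f$, while $T_\varrho f = f$ by invariance. If $f$ is smooth, Proposition~\ref{prop:local} gives $f \in \calS$, which is item~2. For item~1, we may assume that $f \neq 0$. Apply item~2 to the mollification $f_s$ to get a paired embedding $\gamma_s$ with $\Lip(\gamma_s - f_s) \leq s\Lip(f)$. For small $s$, the map $\gamma_s/(1+2s)$ has the required properties.
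\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

We abbreviate $c_* := c_*(V/G)$ and begin with the assertions that do not involve sorting. The localisation argument is as in \cite[Section~2.4]{BDMQV}, and homogeneous extensions from the sphere are studied in \cite[Section~4]{CIM}.

\begin{proposition}\label{prop:cstar}
Every piecewise linear invariant map has distortion at least $c_*$, and the inequalities \eqref{eq:sandwich} hold.
\end{proposition}

\begin{proof}
Let $v \in V$ and $H := G_v$. For all sufficiently small $x,y \in V$,
\begin{equation}\label{eq:tangent}
\dist_G(v+x,v+y) = \dist_H(x,y).
\end{equation}
If $f$ is piecewise linear and invariant, then $f(v+x) - f(v)$ agrees for small $x$ with a homogeneous $H$-invariant map. By \eqref{eq:tangent} and homogeneity, the distortion of that map is at most that of $f$. This proves the first assertion.

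Clearly, $c_2(V/G) \leq \chom(V/G) \leq c_*$. For the upper bound, let $f$ be invariant with lower and upper Lipschitz constants $1/c$ and $1$. Such maps exist for every $c > c_2(V/G)$, and $c_2(V/G)$ is finite \cite{CIMP,EB}. We may assume that $H$ is non-trivial. For small $\lambda > 0$, the map $f_0(x) := f(v+\lambda x)/\lambda$ on the unit sphere of $V_H$ obeys the same bounds with respect to $\dist_H$. Since the Gaussian kernel is positive definite, there is an $H$-invariant map $u$ from this sphere to the unit sphere of a Hilbert space such that
\[
|u(x) - u(y)|^2 = 2 - 2\exp\bigl( -\tfrac12 |f_0(x) - f_0(y)|^2 \bigr).
\]
For unit vectors $x,y \in V_H$, we have $\sum_{h \in H} \ip{x}{hy} = 0$ and hence $\dist_H(x,y)^2 \leq 2$. The concavity of $r \mapsto 1 - e^{-r/c^2}$ on $[0,1]$ then gives
\[
(1 - e^{-1/c^2}) \dist_H(x,y)^2 \leq |u(x) - u(y)|^2 \leq \dist_H(x,y)^2.
\]
Set $F(rx) := ru(x)$ for $r \geq 0$. In view of
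\begin{align*}
|F(rx) - F(sy)|^2 &= (r-s)^2 + rs|u(x) - u(y)|^2, \\
\dist_H(rx,sy)^2 &= (r-s)^2 + rs\dist_H(x,y)^2,
\end{align*}
the same two bounds hold for $F$ on $V_H$, and hence for the homogeneous map $(P_H, F \circ Q_H)$ on $V$. Using $\coth r \leq 1/r + r/3$ and $c \geq 1$, we conclude that
\[
\chom(V/H)^2 \leq \frac{1}{1 - e^{-1/c^2}} = \frac12 + \frac12\coth\frac{1}{2c^2} \leq c^2 + \frac{7}{12}. \qedhere
\]
\end{proof}

It remains to construct paired embeddings with distortion close to $c_*$. We first show that near-optimal maps can be chosen differentiable along fixed spaces.

\begin{lemma}\label{lem:regular}
Let $H \leq G$ be non-trivial, let $W := V_H$ and let $0 < a < 1/\chom(V/H)$. There is a homogeneous $H$-invariant map $F$ from $W$ to a Hilbert space such that
\[
a\dist_H(x,y) \leq |F(x) - F(y)| \leq \dist_H(x,y), \qquad x,y \in W,
\]
and such that the restriction of $F$ to $W^{H_x}$ is $C^1$ near $x$ for every $x \in W \setminus \{0\}$.
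\end{lemma}

\begin{proof}
Take a homogeneous $H$-invariant map $F_0 : W \to \calH$ of distortion less than $1/a$. We may assume that $\calH$ is separable. Let $\Xi$ be the finite-dimensional space of vector fields $\xi(x) = |x|\,p(x/|x|)$, where $p : W \to W$ is an $H$-equivariant polynomial map of degree less than $|H|$. Then,
\begin{equation}\label{eq:onto}
\{\xi(x) : \xi \in \Xi\} = W^{H_x}, \qquad x \neq 0.
\end{equation}
Indeed, equivariance gives one inclusion. Conversely, if $|x| = 1$ and $u \in W^{H_x}$, then Lagrange interpolation gives $p$ of degree less than $|H|$ with $p(hx) = hu$ for all $h \in H$. The average $|H|^{-1}\sum_h h^{-1} \circ p \circ h$ is equivariant and maps $x$ to $u$.

Equip $\Omega := \{\xi \in \Xi : \Lip(\xi) \leq \epsilon\}$ with normalised Lebesgue measure and define $F : W \to L^2(\Omega;\calH)$ by
\[
F(x)(\xi) := F_0(x + \xi(x)).
\]
This map is homogeneous and $H$-invariant. Each map $x \mapsto x + \xi(x)$ is equivariant and changes distances, and hence $\dist_H$, by factors in $[1-\epsilon,1+\epsilon]$. For small $\epsilon$, a multiple of $F$ thus satisfies the required bounds.

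Fix $x \neq 0$ and let $U := W^{H_x}$. All $y \in U$ near $x$ have stabiliser $H_x$. By \eqref{eq:onto}, the random points $y + \xi(y)$ have uniformly bounded densities on $U$, supported in a common compact set $Y$. Let $F_{0,j}$ be the convolutions of $F_0|_U$ with a smooth approximate identity on $U$. They converge uniformly to $F_0|_U$. As $F_0$ is Lipschitz and Hilbert space valued, their derivatives converge in $L^2(Y)$. The maps $F_j(y)(\xi) := F_{0,j}(y + \xi(y))$ are $C^1$ near $x$ in $U$, converge uniformly to $F$ there, and satisfy
\[
\|DF_j(y) - DF_k(y)\|^2 \leq C' \int_Y \|DF_{0,j} - DF_{0,k}\|^2
\]
with $C'$ independent of $j$, $k$ and $y$. So their derivatives converge uniformly near $x$, and $F|_U$ is $C^1$ there.
\end{proof}

We now replace $F$ by a smooth map. Roughly speaking, this map agrees with $F$ above the relative scale $t$, while below that scale it only records the directions along the nearby fixed space.

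\begin{lemma}\label{lem:lowpass}
Let $H$ and $a$ be as in Lemma~\ref{lem:regular} and let $0 < t \leq 10^{-4}$. There is a smooth, homogeneous, $H$-invariant map $\ell = \ell_{H,t}$ from $V_H$ to a finite-dimensional Euclidean space, with $\Lip(\ell) \leq C$, such that the following holds for all $x,y \in V_H$.
\begin{enumerate}
\item With $r := 3t(|x|+|y|)$,
\[
a\dist_H(x,y) - r \leq |\ell(x) - \ell(y)| \leq \dist_H(x,y) + r.
\]
\item Suppose that $x \neq 0$, that $|x-y| \leq t^2|x|$ and that a subgroup $K \leq H$ satisfies $|hx - x| \leq t^2|x|$ for $h \in K$ and $|hx - x| \geq t^{1/2}|x|$ for $h \in H \setminus K$. Then,
\[
a|P_K(x-y)| - t|x-y| \leq |\ell(x) - \ell(y)| \leq |P_K(x-y)| + t|x-y|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $x \in V_H \setminus \{0\}$, define
\[
\eta_h(x) := \eta\Bigl( \frac{|hx-x|}{t|x|} \Bigr), \qquad R(x) := x + \frac{\sum_{h \in H} \eta_h(x)(hx - x)}{\sum_{h \in H} \eta_h(x)},
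\]
and let $R(0) := 0$. The denominator is at least one, and $R$ is homogeneous and $H$-equivariant. We have $|\nabla\eta_h(x)| \leq C/(t|x|)$, and $|hx-x| \leq 2t|x|$ on the support of $\eta_h$. Therefore, $|R(x) - x| \leq 2t|x|$ and $\Lip(R) \leq C$. With $F$ from Lemma~\ref{lem:regular}, the invariant map $\ell_0 := F \circ R$ satisfies $\Lip(\ell_0) \leq C$ and $|\ell_0(x) - F(x)| \leq 2t|x|$.

For $K \leq H$, let $O_K$ be the open cone of all $z \in V_H$ with $|hz-z| < t|z|$ for $h \in K$ and $|hz - z| > 2t|z|$ for $h \in H \setminus K$. For $z \in O_K$, we have $R(z) = P_K z$. Moreover, $|Q_K z| < t|z|$ by \eqref{eq:Q}, so that $P_K z$ is non-zero and its stabiliser in $H$ is exactly $K$. Thus, $\ell_0$ is $C^1$ on $O_K$. Let $O_K' \subseteq O_K$ consist of all $z \neq 0$ with $|hz-z| \leq 4t^2|z|$ for $h \in K$ and $|hz-z| \geq \frac12 t^{1/2}|z|$ for $h \in H \setminus K$. This cone meets the unit sphere in a compact set.

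Under the assumptions of item~2, the segment $[x,y]$ lies in $O_K'$. For $h \in H \setminus K$,
\[
|hP_K x - P_K y| \geq |hx - x| - 2|Q_K x| - |x-y| \geq (t^{1/2} - 3t^2)|x| \geq |x-y|.
\]
Hence $\dist_H(P_K x,P_K y) = |P_K(x-y)|$, and $\ell_0$ satisfies item~2 without the error terms.

Finally, mollify $\ell_0$ as in \eqref{eq:mollify}. As $s \to 0$, the values converge uniformly on the unit sphere and the derivatives converge uniformly on every $O_K'$. The values and derivatives of a mollified map on the unit sphere form compact sets, so composing it with a suitable orthogonal projection of finite rank changes them arbitrarily little. We obtain $\ell$ with $\Lip(\ell) \leq C$, $|\ell(x) - \ell_0(x)| \leq t|x|$ and $\|D\ell - D\ell_0\| \leq t$ on every $O_K'$. Both items follow.
\end{proof}

Fix $0 < a < 1/c_*$. Lemma~\ref{lem:lowpass} applies to every non-trivial stabiliser $H$; for the trivial group, we set $\ell_{H,t} := 0$, which has the same properties because $V_H = \{0\}$. Define
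\[
\Psi_t := \bigl( P_G, (f_H)_H \bigr), \qquad f_H := L_{H,t}\ell_{H,t},
\]
where $H$ runs over the distinct stabilisers of vectors in $V$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:Psi}
\Lip(\Psi_t) \leq C, \qquad |\Psi_t(gv) - \Psi_t(v)| \leq Ct|gv - v|.
\end{equation}
The next lemma is the core of the construction. For a given pair of points and a suitable $t$, only the components belonging to one chain of stabilisers matter, and these measure mutually orthogonal parts of $v - w$. (Nested stabilisers at separated scales also drive the inductions in \cite{BT,BTW}.)

\begin{lemma}\label{lem:chain}
Let $0 < t \leq 10^{-4}$ and let $v,w \in V$ satisfy $\delta := |v-w| = \dist_G(v,w) > 0$. Suppose that no ratio of two non-zero elements of
\[
\calR := \{\delta\} \cup \{|gv - v| : g \in G\} \cup \{|Q_H v| : H \leq G\}
\]
lies in $[t^2,t^{1/2}]$. Then,
\[
(a - Ct^{1/2})\,\delta \leq |\Psi_t(v) - \Psi_t(w)| \leq (1 + Ct^{1/2})\,\delta.
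\]
\end{lemma}

\begin{proof}
By assumption, any $r,r' \in \calR$ with $r > 0$ satisfy
\begin{equation}\label{eq:gap}
r' < t^2 r \qquad \text{or} \qquad r' > t^{1/2} r.
\end{equation}

\emph{The chain.} Let $H_0 := G$. Given $H_i$, set $r_i := |Q_{H_i}v|$. If $\delta < t^2 r_i$, we continue with
\[
H_{i+1} := \{ g \in G : |gv - v| < t^2 r_i \}.
\]
This is a subgroup by \eqref{eq:gap}, because $|ghv - v| \leq |gv - v| + |hv - v|$. By \eqref{eq:Q}, $r_{i+1} < t^2 r_i$. In particular, the groups $H_i$ decrease strictly. An element $g$ that fixes $P_{H_{i+1}}v$ satisfies $|gv - v| \leq 2r_{i+1}$ and hence lies in $H_{i+1}$, again by \eqref{eq:gap}. So $H_{i+1}$ is the stabiliser of $P_{H_{i+1}}v$. The process stops at some index $p \geq 0$, for which \eqref{eq:gap} gives
\begin{equation}\label{eq:stop}
r_p \leq t^{-1/2}\delta.
\end{equation}
For $1 \leq i \leq p$ and $x \in \{v,w\}$, the inequality $\delta < t^2 r_{i-1}$ implies that
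\begin{equation}\label{eq:levels}
|Q_{H_i}x| \leq 2t^2 r_{i-1}, \qquad |gx - x| \geq \tfrac12 t^{1/2} r_{i-1} \quad (g \notin H_i).
\end{equation}

\emph{Components in the chain.} By \eqref{eq:levels}, the arguments of $\eta$ in the definition of $f_{H_i}(x)$ are at most $4t^{1/2} \leq 1$. Thus, $f_{H_i}(x) = \ell_{H_i,t}(Q_{H_i}x)$ for $x \in \{v,w\}$; this is also true for $i = 0$, where the product is empty. Consider the orthogonal decomposition $v - w = P_G(v-w) + z_0 + \dots + z_p$, where
\[
z_i := (P_{H_{i+1}} - P_{H_i})(v-w) \quad (i < p), \qquad z_p := Q_{H_p}(v-w).
\]
For $i < p$, item~2 of Lemma~\ref{lem:lowpass} applies to the points $Q_{H_i}v$ and $Q_{H_i}w$ with $K = H_{i+1}$, and we have $P_{H_{i+1}}Q_{H_i}(v-w) = z_i$. For $i = p$, we use item~1. Its error term is at most $3t(2r_p + \delta) \leq 9t^{1/2}\delta$ by \eqref{eq:stop}, and $\dist_{H_p}(Q_{H_p}v,Q_{H_p}w) = |z_p|$ because $|v - hw| \geq |v-w|$ for all $h \in H_p$. Altogether,
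\begin{equation}\label{eq:inchain}
a|z_i| - 9t^{1/2}\delta \leq |f_{H_i}(v) - f_{H_i}(w)| \leq |z_i| + 9t^{1/2}\delta, \qquad 0 \leq i \leq p.
\end{equation}

\emph{The other components.} Let $H$ be a stabiliser outside the chain and let $x \in \{v,w\}$. If there is an $h \in H_p \setminus H$, then item~2 of Lemma~\ref{lem:local}, \eqref{eq:Q} and \eqref{eq:stop} give
\[
|f_H(x)| \leq Ct|hx - x| \leq Ct(r_p + \delta) \leq Ct^{1/2}\delta.
\]
Otherwise, let $i$ be the least index with $H_i \leq H$. As $H$ is not in the chain, we have $i \geq 1$ and can pick $g \in H \setminus H_i$ and $h \in H_{i-1} \setminus H$. By \eqref{eq:Q} and \eqref{eq:levels},
\[
|Q_H x| \geq \tfrac12|gx - x| \geq \tfrac14 t^{1/2}r_{i-1}, \qquad |hx - x| \leq 2|Q_{H_{i-1}}x| \leq 4r_{i-1}.
\]
The factor of $f_H(x)$ indexed by $h$ thus has argument at least $t^{-1/2}/16 \geq 2$, so that $f_H(x) = 0$.

In both cases, $|f_H(v) - f_H(w)| \leq Ct^{1/2}\delta$. The lemma now follows from \eqref{eq:inchain}, $a \leq 1$ and $\delta^2 = |P_G(v-w)|^2 + \sum_i |z_i|^2$.
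\end{proof}

No single $t$ is suitable for all pairs. However, each pair only rules out a bounded number of well separated scales, so that we can average over scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Paired embeddings are piecewise linear. By Proposition~\ref{prop:cstar}, it remains to find ones with distortion arbitrarily close to $c_*$. Let $\epsilon > 0$ and choose $a > 0$ with $1/c_* - \epsilon < a < 1/c_*$. Let $T$ and $C_\epsilon$ be given by Lemma~\ref{lem:invariant}. Choose an integer $J \geq \epsilon^{-2}$ and $0 < t \leq 10^{-4}$ with $t^{1/2} \leq \epsilon$ and $C_\epsilon t \leq \epsilon$. Set
\[
t_j := t^{5^j}, \qquad \Psi := J^{-1/2} (\Psi_{t_j})_{j=0}^{J-1}.
\]
The map $\Psi$ also satisfies the bounds \eqref{eq:Psi}, with constants that do not depend on $\epsilon$.

Let $v,w \in V$ satisfy $\delta := |v-w| = \dist_G(v,w) > 0$. The intervals $[t_j^2,t_j^{1/2}]$ are disjoint, and the size of $\calR$ is bounded in terms of $G$. Hence, Lemma~\ref{lem:chain} applies to all but $C$ of the scales $t_j$. At the remaining scales, we use $\Lip(\Psi_{t_j}) \leq C$. It follows that $|\Psi(v) - \Psi(w)|/\delta$ lies within $C(t^{1/2} + J^{-1/2}) \leq C\epsilon$ of the interval $[a,1]$. The same holds for each pair $(gv,gw)$, $g \in G$. Lemma~\ref{lem:invariant} therefore yields
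\[
(a - C\epsilon)\,\delta \leq |T\Psi(v) - T\Psi(w)| \leq (1 + C\epsilon)\,\delta.
\]

The map $T\Psi$ has finitely many coordinates, and all of them lie in $\calS$. For those coming from the maps $f_H$, this is Proposition~\ref{prop:local}. Those coming from $P_G$ have the form $\ip{\cdot}{\phi} = m_\phi$ with $\phi \in V^G$. So there is a paired embedding $\gamma$ with $\Lip(\gamma - T\Psi) \leq \epsilon$. As $\gamma$ is invariant and any two orbits have representatives with $|v-w| = \dist_G(v,w)$, we conclude that
\[
(1/c_* - C\epsilon)\dist_G(v,w) \leq |\gamma(v) - \gamma(w)| \leq (1 + C\epsilon)\dist_G(v,w)
\]
for all $v,w \in V$. Letting $\epsilon \to 0$ shows that the infimal distortion is $c_*$. The last assertion of the theorem follows from \eqref{eq:sandwich} and $\sqrt{c^2 + 7/12} < c + 7/(24c)$.
\end{proof}

\end{document}
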